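# Minimax Estimation of Finite Dimensional Distribution Functions of Growing Dimension under m-Dependence and Absolute Regularity

Claude

*Autonomous unpublished manuscript*

**Key Words:** association; distribution function; growing dimension; minimax rate; sumsets.

## Abstract

We observe $n$ terms of a stationary sequence with continuous marginal law and estimate, in the supremum norm, the distribution function of $p$ consecutive terms, where $p$ may grow with $n$. For $m$-dependent sequences, with $m$ known and $m,p\le n$, the minimax risk is at most $C(mp/n)^{1/2}$. For every $\eta>0$, it is at least $c_\eta\min\{1,(mp/n)^{1/2}(m\wedge p)^{-\eta}\}$. The last factor cannot be deleted, since the risk tends to zero when $m\le p$, $m\to\infty$ and $mp=O(n)$. For absolutely regular sequences with $\beta(k)\le k^{-b}$, uniformly consistent estimation is possible if $p=O(n^{(b+1)/(b+2)})$ and impossible for any larger exponent. The lower bounds already hold for associated sequences with a bounded density. The empirical distribution function is consistent under absolute regularity if $p=O(\sqrt n)$, but it fails for independent variables in some dimensions where consistent estimators exist.

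## 1. Introduction and Assumptions

Nonparametric estimation from associated samples has proceeded one dimension at a time. Roussas (1991) and Cai and Roussas (1998) treated the marginal law. Azevedo and Oliveira (2000) and Henriques and Oliveira (2003) treated pairs. Azevedo and Oliveira (n.d.) then considered the distribution function $F_p$ of $p$ consecutive terms, for fixed $p$. They also simulated moving minima over $m$ independent variables, and found that the range of dependence $m$ matters even in large samples. These asymptotic results leave a basic question unanswered: given $n$ observations and the strength of the dependence, how large can $p$ be, and how accurately can $F_p$ be estimated?

For finite alphabets, growing dimensions were studied by Ornstein and Weiss (1990) and Marton and Shields (1994). In total variation, positive entropy restricts the empirical law to dimensions of order $\log n$. For distribution functions, the best general bound known to us combines blocking, as in Yu (1994), with the Vapnik–Chervonenkis dimension of the orthants. Under $m$-dependence it is of order $\{p(m+p)/n\}^{1/2}$, so it requires $p=o(\sqrt n)$ even for independent variables. Long windows also appear in extreme value theory, see Drees and Rootzén (2010), Bücher and Segers (2018) and Drees and Neblung (2021). The entropy conditions and estimators used there are designed for Gaussian limits, and do not cover all orthants of growing dimension.

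We prove that, for $m$-dependent sequences with continuous marginal law and $m,p\le n$, the minimax risk $R$ satisfies

$$c_\eta\min\Big\{1,\ \sqrt{\frac{mp}{n}}\,(m\wedge p)^{-\eta}\Big\}\le R\le C\sqrt{\frac{mp}{n}}\qquad\text{for every }\eta>0. \tag{1}$$

Thus the required sample size is $mp$, up to a subpolynomial factor, and the rate is exact if either $m$ or $p$ is bounded. The subpolynomial factor is real: if $m\le p$ and $m\to\infty$, then $o(mp)$ observations suffice for any fixed accuracy. Under $\beta(k)\le k^{-b}$, we show that the critical exponent for $p$ is $(b+1)/(b+2)$. The lower bounds use associated sequences, so adding association changes none of these exponents.

The difficulty comes from the overlap of the windows. A cluster of large values occupying a set $S$ is seen at every lag, so its effect on an orthant constraining the lags in $J$ is the size of a sumset. The lower bounds need a new construction of sumsets, and the saving over $mp$ needs an argument of Roth type.

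**Definition 1 (Esary et al. (1967))** *A sequence is associated if any two bounded, coordinatewise nondecreasing functions of finitely many of its terms have nonnegative covariance.*

Nondecreasing functions of independent variables are associated. Write $[d]=\{1,\dots,d\}$ and $\mathbf X_{i,p}=(X_{i+1},\dots,X_{i+p})$. For $x\in(-\infty,\infty]^p$, put

$$F_p(x)=P(\mathbf X_{0,p}\le x),\qquad F_{n,p}(x)=\frac1{n-p+1}\sum_{i=0}^{n-p}\mathbf 1\{\mathbf X_{i,p}\le x\}.$$

Let $\beta(k)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t>k}$ and the product of their laws. The sequence is absolutely regular if $\beta(k)\to0$.

**Assumptions**

$(A_1)$ $\{X_t\}_{t\in\mathbb Z}$ is strictly stationary, with a continuous marginal distribution function;

$(A_2)$ the sequence is $m$-dependent, that is, $\beta(m)=0$, for a given $m\ge1$;

$(A_2^*)$ $\beta(k)\le k^{-b}$ for all $k\ge1$, for a given $b>0$;

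$(A_3)$ the sequence is associated, takes values in $[0,2]$ and has a marginal density bounded by $1$.

Let $\mathcal M_m$ be the class defined by $(A_1)$ and $(A_2)$, and $\mathcal B_b$ the class defined by $(A_1)$ and $(A_2^*)$. A superscript $+$ means that $(A_3)$ is added. The minimax risk over a class $\mathcal C$ is

$$R_{n,p}(\mathcal C)=\inf_{\widetilde F}\ \sup_{X\in\mathcal C}\ \mathbb E\|\widetilde F-F_p\|_\infty,$$

where $\widetilde F$ ranges over the estimators based on $X_1,\dots,X_n$. It is nondecreasing in $p$. The letter $C$ denotes absolute constants, unless it carries a subscript.

**Remark 2** *Our upper bounds do not use association. They do use $m$-dependence or absolute regularity, and we claim none under a covariance condition alone. The estimators attaining the minimax bounds depend on $m$ or on $b$.*

## 2. Convergence Rate under m-Dependence

This section proves the upper bound in (1). We express $F_p$ through short windows, whose probabilities can be estimated with small relative error. We first need a local entropy bound. Put $A_x=\{y\in\mathbb R^d: y_j>x_j\text{ for some }j\}$. A bracket is the family of sets lying between two given sets, and its measure is that of their difference.

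**Lemma 3** *Let $\mu$ be a probability on $\mathbb R^d$ with continuous marginals, and let $v,t>0$. The sets $A_x$ with $\mu(A_x)\le v$ are covered by at most $\{e(2+2v/t)\}^{2d}$ brackets of measure at most $t$.*

**Proof:** Put $h=t/(2d)$. We choose thresholds $\tilde x_1,\dots,\tilde x_d$ successively. At step $j$, consider the continuous nonincreasing function

$$\varphi_j(z)=\mu\{y: y_j>z,\ y_i\le\tilde x_i\text{ for all }i<j\}.$$

For the inner set, take $k_j=\lfloor\varphi_j(x_j)/h\rfloor$, and let $\tilde x_j$ be the largest $z\le\infty$ with $\varphi_j(z)\ge k_jh$. Then $A_{\tilde x}\subset A_x$, and each step loses measure at most $h$. Also $h\sum k_j=\mu(A_{\tilde x})\le v$.

For the outer set, start again with $k_j=\lceil\varphi_j(x_j)/h\rceil$, and let $\tilde x_j$ be the smallest $z\ge-\infty$ with $\varphi_j(z)\le k_jh$. Then $A_x\subset A_{\tilde x}$, and each step adds measure at most $h$. The numbers $\varphi_j(x_j)$ are measures of disjoint subsets of $A_x$, so $\sum k_j\le v/h+d$.

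In both cases the integers $k_j\ge0$ determine $\tilde x$, and there are at most $\{e(2+2v/t)\}^d$ choices for them. ■

**Lemma 4** *Suppose $(A_1)$ holds and $d\le g\le n/4$. Let $\mu$ be the law of $\mathbf X_{0,d}$, and $\mu_n$ the empirical law of $\mathbf X_{i,d}$, $0\le i\le n-d$. Let $\mathcal D$ be a class of sets of $\mu$-measure at most $\sigma^2$. Suppose that, for some $H\ge1$ and all $0<t\le1$, it is covered by $(e/t)^H$ brackets of measure at most $t\sigma^2$. Then*

$$\mathbb E\sup_{D\in\mathcal D}|\mu_n(D)-\mu(D)|\le C\Big(\sigma\sqrt{\frac{Hg}n}+\frac{Hg}n\Big)+\beta(g).$$

**Proof:** For $K$ independent observations, Lemma 3.4.2 in van der Vaart and Wellner (1996) gives the bound

$$C\big(\sigma\sqrt{H/K}+H/K\big). \tag{2}$$

Split the indices $i$ into residue classes modulo $2g$. Each class contains at least $3n/(16g)$ windows, separated by at least $g$ sites. By the coupling lemma of Berbee (1979), these windows can be replaced by independent ones with the same law, each being changed with probability at most $\beta(g)$. Apply (2) and average over the classes. ■

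The two lemmas give, for $d\le g\le n/4$,

$$\mathbb E\sup_{x:\,1-F_d(x)\le v}|F_{n,d}(x)-F_d(x)|\le C\Big(\sqrt{\frac{vdg}n}+\frac{dg}n\Big)+\beta(g). \tag{3}$$

We now define the estimator for $m\le p$. Put $N=\lceil p/m\rceil$, complete $x$ with infinite coordinates, and cut it into $N$ vectors $x^{(j)}$ of length $m$. Let $E_j=\{\mathbf X_{(j-1)m,m}\le x^{(j)}\}$ and $a_j=1-P(E_j)$. For any $q\in\{0,1\}^N$, write

$$\xi_j=\mathbf 1_{E_j}-q_j,\qquad w_{ij}=\mathbb E(\xi_i\cdots\xi_j),\qquad Z_i=P(E_i\cap\dots\cap E_N),$$

with $w_{i,i-1}=q_{N+1}=Z_{N+1}=Z_{N+2}=1$. Expand $\prod_{j\ge i}(q_j+\xi_j)$ according to the first factor $q_j$ that is chosen. By $m$-dependence,

$$Z_i=\sum_{j=i-1}^{N}w_{ij}\,q_{j+1}Z_{j+2},\qquad Z_1=F_p(x). \tag{4}$$

Recursions of this kind appear in Heinrich (1982) and Haiman (1999).

Take $q_j=1$ if $F_{n,m}(x^{(j)})\ge1/2$, and $q_j=0$ otherwise. These values are treated as constants in the definition of $w_{ij}$. Put $\delta=(m^2N/n)^{1/2}$ and $L=\lceil20\log(1/\delta)\rceil$. The product $\xi_i\cdots\xi_j$ is a function of a window of length $lm$, where $l=j-i+1$. Let $\widehat w_{ij}$ be the average of this function over all such windows in the sample if $l\le L$, and $0$ if $l>L$. Define $\widehat Z_i$ by (4) with $\widehat w$ in place of $w$, and let $\widetilde F(x)$ be the point of $[0,1]$ nearest to $\widehat Z_1$.

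**Theorem 5** *For $1\le m,p\le n$, we have $R_{n,p}(\mathcal M_m)\le C(mp/n)^{1/2}$.*

**Proof:** We may suppose that $mp/n$ is smaller than an absolute constant. If $m>p$, use (3) with $d=p$, $g=m$ and $v=1$. So let $m\le p$. Then $\delta^2\le2mp/n$ and $n/m\ge\delta^{-2}\ge4L$.

Call $q$ admissible if $\mathbb E|\xi_j|\le2/3$ for every $j$. Our choice is admissible for all $x$ when $\|F_{n,m}-F_m\|_\infty\le1/6$. By (3), this event fails with probability at most $C\delta$. Put

$$\Delta_l=\sup\frac{|\widehat w_{1l}-w_{1l}|}{a_1+\dots+a_l+1/N},$$

the supremum being over all thresholds and all admissible $q$.

Up to its sign, $\xi_1\cdots\xi_l$ is the indicator of an intersection of $l$ orthants or complements of orthants. Admissibility gives $\mathbb E|\xi_1|\le2a_1$, and the blocks of odd index are independent. Hence this intersection has probability at most $3a_1\rho^l$, where $\rho=(2/3)^{1/2}$. In particular, $\Delta_l\le3\rho^l$ for $l>L$.

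For $l\le L$, restrict first to $a_1+\dots+a_l\le v$, and take $\sigma^2=3v\rho^l$. Bracket each of the $l$ factors by Lemma 3, with measure $t\sigma^2/l$. Then Lemma 4 applies with $H=Cl^2m$ and $d=g=lm$. Dividing by $v$ and summing over $v=2^r/N$, $r\ge0$, we find

$$\mathbb E\Delta_l\le C\big(\rho^{l/2}l^{3/2}\delta+l^3\delta^2\big).$$

Therefore $\Delta=\sum_l l^2\Delta_l$ satisfies $\mathbb E\Delta\le C\delta$.

Now subtract the two recursions and iterate. This gives

$$\widehat Z_i-Z_i=\sum_{i\le k\le j\le N}G_{ik}\,(\widehat w_{kj}-w_{kj})\,q_{j+1}\widehat Z_{j+2},$$

where $G_{ik}$ is the total weight of the paths from $i$ to $k$ in (4). Thus $G_{ii}=1$ and, by the expansion that gave (4), $G_{ik}=q_{k-1}P(E_i\cap\dots\cap E_{k-2})$ for $k>i$.

Keeping only the even or only the odd blocks shows that $G_{ik}\le e^{-s_k/2}$, where $s_k=a_i+\dots+a_{k-2}$. For integers $r,t\ge0$, the sum of $a_{k+t}$ over the indices with $r\le s_k<r+1$ is at most $t+3$. It follows that

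$$\sum_kG_{ik}\,(a_k+\dots+a_{k+l-1}+1/N)\le Cl^2.$$

So, for admissible $q$, the number $D=\max_i|\widehat Z_i-Z_i|$ satisfies $D\le C\Delta(1+D)$. Hence $\min(1,D)\le2C\Delta$, uniformly in $x$, and the theorem follows. ■

## 3. Lower Bounds under Association

We now show that no estimator improves the exponents in Theorem 5, and derive the corresponding obstruction under $(A_2^*)$.

**Theorem 6** *(i) For every $\eta>0$ there is $c_\eta>0$ such that, for $1\le m,p\le n$,*

$$R_{n,p}(\mathcal M_m^+)\ge c_\eta\min\big\{1,(mp/n)^{1/2}(m\wedge p)^{-\eta}\big\}.$$

*(ii) Let $b>0$ and $\gamma>(b+1)/(b+2)$. If $n^\gamma\le p_n\le n$, then $\liminf_n R_{n,p_n}(\mathcal B_b^+)>0$.*

We need many shapes of clusters, each detected mostly by its own set of lags. The next lemma starts from the convexity idea of Behrend (1946), in the form used by Beker (2024) for skew corner-free sets. That idea alone makes only a small fraction of a sumset exclusive to one set of lags, whereas we need a fixed fraction. We obtain it by imposing a common quadratic budget on many blocks. Graphs with an analogous property are the matching-contractors of Assadi et al. (2025).

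**Lemma 7** *Let $\eta>0$. For every sufficiently large $M$ there are $K\ge M^{1-\eta}$, disjoint nonempty sets $J_1,\dots,J_K\subset[M]$ with union $J$, and sets $S_1,\dots,S_K\subset[M]$, such that*

$$|S_k|\ge M^{1-\eta},\qquad |S_k+(J\setminus J_k)|\le\tfrac12|S_k+J|,\qquad k\in[K]. \tag{5}$$

**Proof:** *One block.* Fix an integer $s\ge5$. Let $u$ be an integer, large in terms of $s$, and put $D=s^2$, $q=u^s$, $Q=uq$ and $r=2su$. Let $\mathcal V$ be the set of vectors

$$v=(1,u,\dots,u^s,v_{s+2},\dots,v_D),$$

where the remaining coordinates $v_j$ are multiples of $u^3$ in $[0,q)$. Then $|\mathcal V|=u^{(s-3)(D-s-1)}$ and $q\le|v|\le sq$. Define

$$Y=\{y\in\mathbb Z^D:|y|\le q\},\qquad S(v)=\{z\in\mathbb Z^D:\langle z,v\rangle=0,\ |z_2|,\dots,|z_D|\le Q\}.$$

Since $v_1=1$, we have $|S(v)|=(2Q+1)^{D-1}$. For $w\in S(v)+Y$, put

$$\varphi_v(w)=\min\{|y|^2:y\in Y,\ w-y\in S(v)\}\in\{0,\dots,q^2\}.$$

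Call $w\in\mathbb Z^D$ good for $v$ if

$$q/u\le|\langle w,v\rangle|/|v|\le q-r,\qquad |w_2|,\dots,|w_D|\le Q-q.$$

Let $w$ be good and put $\lambda=\langle w,v\rangle/|v|^2$. Rounding the coordinates of $\lambda v$ changes its inner product with $v$ by an integer of absolute value at most $Dq/2<u^{s+1}$. Correct this error in the first $s+1$ coordinates, using its digits in base $u$. We obtain $y\in\mathbb Z^D$ with $\langle y,v\rangle=\langle w,v\rangle$ and $|y-\lambda v|\le r$. Thus $y\in Y$ and $w\in S(v)+Y$.

By Pythagoras' theorem, every minimizer $y$ in the definition of $\varphi_v(w)$ also satisfies $|y-\lambda v|\le r$. As $|\lambda|\ge1/(su)$, we get $|y_{s+1}|\ge q/(2su)$ and $|qy_j-v_jy_{s+1}|\le2qr$. For large $u$, every minimizer therefore belongs to

$$Y(v)=\{y:\ y_{s+1}\ne0,\ |qy_j/y_{s+1}-v_j|<u^3/2\text{ for all }j>s+1\}.$$

The sets $Y(v)$, $v\in\mathcal V$, are disjoint.

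The map $w\mapsto(\langle w,v\rangle,w_2,\dots,w_D)$ is a bijection of $\mathbb Z^D$. It sends $S(v)+Y$ into $[-q|v|,q|v|]\times[-Q-q,Q+q]^{D-1}$. Hence the proportion of good points in $S(v)+Y$ tends to $1$ as $u\to\infty$, uniformly in $v$. Let $\mu_v$ be the probability on $S(v)+Y$ proportional to $e^{-\varphi_v/q^2}$. These weights lie in $[e^{-1},1]$. So we can fix $u$ such that the points which are not good have $\mu_v$-measure at most $4^{-s}$.

*Many blocks.* Let $N$ be large. A greedy choice gives at least $2^{-N}|\mathcal V|^{N(1-4/s)}$ words $k=(v^1,\dots,v^N)\in\mathcal V^N$, any two differing in more than $4N/s$ positions. For each word, put

$$S_k=\prod_tS(v^t),\qquad\varphi_k(w)=\sum_t\varphi_{v^t}(w^t),\qquad\mu_k=\bigotimes_t\mu_{v^t}=Z_k^{-1}e^{-\varphi_k/q^2}.$$

The function $\varphi_k$ takes at most $W=Nq^2+1$ values, so one of them has $\mu_k$-probability at least $1/W$. Keeping a fraction at least $1/W$ of the words, we may suppose that this value is the same number $R$ for all $k$. Define

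$$J^\circ=\{y\in Y^N:|y|^2\le R\},\qquad J_k=\{y\in J^\circ:y^t\notin Y(v^t)\text{ for fewer than }2N/s\text{ indices }t\}.$$

The sets $J_k$ are disjoint, by the separation of the words. Moreover, $S_k+J^\circ=\{\varphi_k\le R\}$.

Put $B_k=Z_ke^{R/q^2}$. The level set $\{\varphi_k=R\}$ shows that $|S_k+J^\circ|\ge B_k/W$. We discard two subsets of $S_k+J^\circ$.

- The points with at least $N/s$ blocks that are not good have $\mu_k$-measure at most $2^N4^{-N}$. There are at most $2^{-N}B_k$ of them.
- There are at most $e^{-N/(sq^2)}B_k$ points with $\varphi_k\le R-N/s$.

For large $N$, at least half of $S_k+J^\circ$ remains. Let $w$ be a remaining point, and consider any representation $w=z+y$ with $z\in S_k$ and $y\in J^\circ$. The nonnegative integers $|y^t|^2-\varphi_{v^t}(w^t)$ have sum less than $N/s$. So, with fewer than $2N/s$ exceptions, $w^t$ is good and $y^t$ is a minimizer. Hence $y\in J_k$. This proves the second inequality in (5), with $J=\bigcup_k J_k$, in the group $\mathbb Z^{DN}$.

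*Passage to the integers.* All the sets and sumsets above lie in the $N$-th power of $[-2DqQ,2DqQ]\times[-2Q,2Q]^{D-1}$. This box has $V=(4DqQ+1)(4Q+1)^{D-1}$ lattice points. The mixed radix expansion is an additive map sending its $N$-th power bijectively onto an interval of $V^N$ integers. Take $N=\lfloor\log M/\log V\rfloor$, and translate the images of $J$ and of the $S_k$ into $[M]$.

The logarithms in base $u$ of $V$, $|\mathcal V|$ and $|S(v)|$ are all $s^3+O(s^2)$. Consequently $K$ and $|S_k|$ are at least $M^{1-C/s}$ for large $M$. Choose $s>C/\eta$. ■

**Lemma 8** *Let $M\le m,p\le n$. Suppose that sets as in Lemma 7 satisfy the second inequality in (5), and that $|S_k|\ge\rho M$ for all $k$, with $\rho>0$. Then there is a finite family $\mathcal C\subset\mathcal M_m^+$ with*

$$R_{n,p}(\mathcal C)\ge\frac{e^{-2}}{32}\,\varepsilon,\qquad\varepsilon=\min\Big\{1,\frac14\sqrt{\frac{K\rho\,(m\vee p)}n}\Big\}.$$

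*If $m=M$, its members satisfy $\beta(k)\le16M/(\rho p)$ for every $k$.*

**Proof:** Put $L=\lfloor((m\vee p)+M)/(2M)\rfloor$, so that $L\ge(m\vee p)/(4M)$. Let $\Lambda=\{0,2M,\dots,2(L-1)M\}$. If $m\le p$, put $S_k^*=S_k$ and $J_k^*=J_k+\Lambda$. Otherwise put $S_k^*=S_k+\Lambda$ and $J_k^*=J_k$. In both cases $S_k^*\subset[m]$ and $J_k^*\subset[p]$. For $T\subset[K]$, write

$$c_k(T)=\Big|S_k+\bigcup_{l\in T}J_l\Big|,\qquad c_k=c_k([K]).$$

Given $\omega\in\{0,1\}^K$, take independent Poisson variables $N_{k,\tau}$, $k\in[K]$, $\tau\in\mathbb Z$, with means $\lambda_k=(1+\varepsilon\omega_k)/(KLc_k)$. Take also independent uniform variables $U_t$ on $[0,1]$, and define

$$X_t=U_t+\max_{k\in[K]}\ \max_{\tau\in t+S_k^*}\mathbf 1\{N_{k,\tau}\ge1\}.$$

This sequence belongs to $\mathcal M_m^+$. If $m=M$, its past and future share only variables $N_{k,\tau}$ with $\tau\in[M]$. Replacing these by independent copies shows that its mixing coefficients are at most $2M\sum_k\lambda_k\le16M/(\rho p)$.

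Let $x^T$ have coordinates $1$ on $\bigcup_{l\in T}J_l^*$ and $2$ elsewhere. The translates of $S_k+J$ by $\Lambda$ are disjoint, so

$$F_p^\omega(x^T)=\exp\Big(-\frac1K\sum_k(1+\varepsilon\omega_k)\frac{c_k(T)}{c_k}\Big)\ge e^{-2}. \tag{6}$$

Draw $\omega$ uniformly, and reveal all $U_t$ and all $N_{k,\tau}$ with $\tau\in[2n]$. These variables determine the sample. Let $\omega'$ be a further draw from the posterior law of $\omega$. By the triangle inequality, every estimator has Bayes risk at least $\frac12\mathbb E\|F_p^\omega-F_p^{\omega'}\|_\infty$.

The pairs $(\omega_k,\omega'_k)$ are independent, and each is exchangeable. The Kullback–Leibler divergence between the two possible laws of $(N_{k,\tau})_{\tau\in[2n]}$ is at most $2n\varepsilon^2/(KLc_k)\le1/2$. By Pinsker's inequality, every test for $\omega_k$ errs with probability at least $1/4$. Thus $P(\omega_k>\omega_k')\ge1/8$.

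Now take $T=\{k:\omega_k>\omega_k'\}$. The variable $c_k(T\setminus\{k\})$ is independent of the centered variable $\omega_k-\omega_k'$. By (5), $c_k(T)-c_k(T\setminus\{k\})\ge c_k/2$ when $k\in T$, and this difference vanishes otherwise. Hence

$$\mathbb E\big[(\omega_k-\omega_k')\,c_k(T)/c_k\big]\ge1/16.$$

Together with (6), this gives $\mathbb E\|F_p^\omega-F_p^{\omega'}\|_\infty\ge e^{-2}\varepsilon/16$. ■

**Proof: (of Theorem 6)** For (i), if $m\wedge p$ is large, use Lemmas 7 and 8 with $M=m\wedge p$ and $\rho=M^{-\eta}$. Then $K\rho\,(m\vee p)\ge mpM^{-2\eta}$. For the remaining values of $m\wedge p$, use Lemma 8 with $M=K=\rho=1$ and $S_1=J_1=\{1\}$.

For (ii), take $m=M=\lfloor(p/16)^{1/(1+b+\eta)}\rfloor$ and $\rho=M^{-\eta}$. The coefficients $\beta(k)$ vanish for $k\ge M$ and never exceed $M^{-b}$, so $(A_2^*)$ holds. If $\eta$ is small enough, then $K\rho p/n\ge M^{1-2\eta}p/n\to\infty$. Hence $\varepsilon=1$ for large $n$. ■

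## 4. Consistency at the Critical Dimension

Here we prove that the exponent in Theorem 6 (ii) is exact. The same result shows that the factor $(m\wedge p)^{-\eta}$ cannot be removed from (1).

**Theorem 9** *(i) If $m_n\le p_n\le n$, $m_n\to\infty$ and $m_np_n=O(n)$, then $R_{n,p_n}(\mathcal M_{m_n})\to0$.*

*(ii) If $b>0$ and $p_n=O(n^{(b+1)/(b+2)})$, then $R_{n,p_n}(\mathcal B_b)\to0$.*

The bound (3) is not enough for this, because it makes no use of the overlap between windows. We begin with an ordered variant of the fact that skew corner-free sets are sparse, see Pratt (2024) and Beker (2024). The proof uses the method of Roth (1953).

Call $H\subset[\ell]$ *$\theta$-separated* if it has a total order with the following property. For each $j\in H$ there is a set $B_j$ of at least $\theta\ell$ integers, contained in an interval of $\ell$ integers, such that $j+B_j-B_j$ contains no element of $H$ preceding $j$.

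**Lemma 10** *For fixed $\theta>0$, the largest $\theta$-separated subset of $[\ell]$ has $o(\ell)$ elements.*

**Proof:** Let $d(\theta)$ be the upper limit of the largest density as $\ell\to\infty$. This function is nonincreasing, so it suffices to treat its continuity points in $(0,1)$. Suppose $d=d(\theta)>0$, and take $\theta$-separated sets with $|H|/\ell\to d$ along a subsequence.

Let $P\subset[\ell]$ be a progression with $\lfloor\ell^{1/4}\rfloor$ terms and step at most $\ell^{1/2}$. By averaging, each $B_j$ has density at least $\theta-o(1)$ in some translate of $P$. After rescaling, $H\cap P$ is therefore $(\theta-o(1))$-separated. It follows that $|H\cap P|\le(d+o(1))|P|$, uniformly in $P$.

For any real $\xi$, Dirichlet's theorem provides a step $s\le\ell^{1/2}$ with $s\xi$ within $\ell^{-1/2}$ of an integer. Apart from $o(\ell)$ points, $[\ell]$ splits into progressions as above with this step. On each of them, $e^{2\pi ij\xi}$ varies by $o(1)$. The numbers $|H\cap P|-d|P|$ have sum $o(\ell)$, and so do their positive parts. Hence the Fourier transform of $\mathbf 1_H-d\mathbf 1_{[\ell]}$ is uniformly $o(\ell)$.

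Let $j$ be the last element of $H$. Parseval's identity gives

$$|B_j|=\sum_{i,i'\in B_j}\mathbf 1_H(j+i'-i)=d\sum_{i,i'\in B_j}\mathbf 1_{[\ell]}(j+i'-i)+o(\ell^2).$$

Split the interval containing $B_j$ into two halves. Count the pairs in a common half whose difference is zero or points from $j$ towards the farther end of $[\ell]$. This shows that the last sum is at least $|B_j|^2/4\ge\theta^2\ell^2/4$, a contradiction. ■

A *stretch* is a vector $y\in\mathbb R^{2\ell-1}$. Its *windows* are $(y_{i+1},\dots,y_{i+\ell})$, $0\le i<\ell$. A window *violates* $x$ if it belongs to $A_x$. The second sampling step in the next proof follows an idea of Katz and Trevisan (2000).

**Lemma 11** *Fix $A\ge1$. Given finitely many stretches $y^k$, let $g_k(x)$ be the number of windows of $y^k$ violating $x$. If the $\sigma_k$ are independent symmetric signs, then*

$$\mathbb E\sup\Big\{\Big|\sum_k\sigma_kg_k(x)\Big|:\ \sum_kg_k(x)\le A\ell^2\Big\}=o(\ell^2),$$

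*uniformly in the stretches and in their number.*

**Proof:** In any finite collection of windows, the set of those violating $x$ is determined by the numbers of windows whose first violated coordinate is $1,\dots,\ell$. There are thus at most $\binom{\ell+t}{\ell}$ such sets of size at most $t$. In particular, for large $\ell$, the supremum can be restricted to fewer than $2^{\ell^2}$ vectors $x$.

Fix one of them, and let $0<\varepsilon<1$. We describe $g(x)=(g_k(x))_k$ approximately, using two random samples whose laws do not depend on $x$. The small constants $\delta,\alpha,\theta$ are chosen in this order.

*First sample.* Select each window independently with probability $\delta/\ell$. Let $x'\le x$ be the coordinatewise maximum of the selected windows that do not violate $x$, with value $-\infty$ if there are none. With probability at least $0.9$, at most $10\delta A\ell$ selected windows violate $x$. Given the sample, this leaves at most $e^{\varepsilon\ell}$ possibilities for $x'$, if $\delta$ is small.

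For a window $z$, put $I(z)=\{j:z_j>x_j'\}$. For each $j$, list the nonviolating windows in decreasing order of $z_j$. Those with $j\in I(z)$ precede the first selected one, so their expected number is at most $\ell/\delta$. Put $r=\lceil10/(\varepsilon\delta)\rceil$. Call $z$ *light* if $|I(z)|\le r$, and *heavy* otherwise. With probability at least $0.9$, at most $\varepsilon\ell^2$ nonviolating windows are heavy.

*Rounding.* For each $j$, list the light windows with $j\in I(z)$ in decreasing order of $z_j$, breaking ties by a fixed rule. Those with $z_j>x_j$ form an initial segment. Shorten it to the largest possible length of the form $n_j\lceil\varepsilon\ell\rceil$, and *mark* the windows in the shortened segment.

All marked windows violate $x$, and each is marked at most $r$ times. Hence $\sum_jn_j\le rA\ell/\varepsilon$. At most $\varepsilon\ell^2$ light violating windows are unmarked. If $v_k$ counts the heavy or marked windows of $y^k$, then

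$$\|g(x)-v\|_1\le2\varepsilon\ell^2. \tag{7}$$

Given the first sample, $x'$ and $(n_j)_{j\le\ell}$ together have at most $e^{C_1\ell}$ possible values. Here $C_1\ge1$ depends only on $A$ and $\varepsilon$.

*Popular coordinates.* Call $j$ popular if some stretch has at least $\theta\ell$ light windows with $j\in I(z)$. The set $H$ of popular coordinates is determined by $x'$. We claim that $|H|=o(\ell)$.

For $j\in H$, choose such a stretch $y$, and let $B$ be the set of positions $i$ of these windows. Suppose that $i,i'\in B$, that $j'=j+i'-i\in[\ell]$, and that $x'_{j'}\le x'_j$. Then

$$y_{i+j'}=y_{i'+j}>x_j'\ge x_{j'}'.$$

So $j'\in I(z)$ for the window at position $i$. For each $i$, this can happen for at most $r$ values of $i'$. By Turán's theorem, $B$ has a subset of size at least $\theta\ell/(2r+1)$ containing no such pair with $i\ne i'$. Ordered by the values $x'_j$, the set $H$ is thus $\theta/(2r+1)$-separated. The claim follows from Lemma 10.

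*Second sample.* Select each coordinate independently with probability $\alpha$, and let $H^*$ be the union of $H$ and the selected set. For large $\ell$, we have $|H^*|\le11\alpha\ell$ with probability at least $0.9$. If $\alpha$ is small, the bound on $\sum_j n_j$ then leaves at most $e^{\varepsilon\ell}$ possibilities for $(n_j)_{j\in H^*}$.

Define $\widehat v_k$ as the number of heavy windows of $y^k$, plus the sum of $\alpha^{-|I(z)\setminus H|}$ over its marked windows with $I(z)\subset H^*$. It is determined by the samples, $x'$ and $(n_j)_{j\in H^*}$. Given the first sample, its mean is $v_k$.

Two terms of this sum are independent unless their sets $I(z)$ share a coordinate outside $H$. Each term is therefore correlated with at most $r\theta\ell$ terms, and $\operatorname{Var}\widehat v_k\le\alpha^{-2r}r\theta\ell\,g_k(x)$. For small $\theta$, with probability at least $0.9$,

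$$\|v-\widehat v\|_2\le\varepsilon C_1^{-1/2}\ell^{3/2}. \tag{8}$$

*Conclusion.* For each $x$, all four events hold with probability at least $1/2$. We can therefore fix $\ell^2$ pairs of samples such that each of our vectors $x$ succeeds for one of them. Write

$$g(x)=\widehat v+(v-\widehat v)+(g(x)-v).$$

The first term takes at most $\ell^2e^{2\varepsilon\ell}$ values, and the second at most $\ell^2e^{C_1\ell}$ values. The coordinates of $g(x)$ and $v$ lie in $[0,\ell]$, so (7) and (8) give $\|\widehat v\|_2\le C\sqrt A\,\ell^{3/2}$. For a finite set $\mathcal U$ of vectors,

$$\mathbb E\max_{u\in\mathcal U}|\langle\sigma,u\rangle|\le\max_{u\in\mathcal U}\|u\|_2\sqrt{2\log(2|\mathcal U|)}.$$

Apply this to the first two terms and use (7) for the third. For large $\ell$, the expectation in the statement is at most $C\sqrt{A\varepsilon}\,\ell^2$. ■

**Lemma 12** *Suppose $(A_1)$ holds, and let $N\ge1$ be an integer with $\ell^2N\le Bn$, where $B$ is fixed. Put*

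$$\Delta=\sup_x\frac{|F_{n,\ell}(x)-F_\ell(x)|}{1-F_\ell(x)+1/N}.$$

*Then $\mathbb E\Delta\le o(1)+CN\beta(\ell)$ as $\ell\to\infty$, uniformly in $n$, $N$ and the law of the sequence.*

**Proof:** Let $\psi(v)$ be the left side of (3) with $d=\ell$, and put $\kappa=\ell^2/n$. Then $\mathbb E\Delta\le2\sum\psi(v)/v$, summed over $v=2^r/N$, $r\ge0$. Fix $A\ge1$. Applying (3) with $g=\ell$ to the terms with $v>A\kappa$ gives

$$\mathbb E\Delta\le4N\psi(A\kappa)+CA^{-1/2}+CN\beta(\ell).$$

Since $N\kappa\le B$, it remains to prove that $\psi(A\kappa)\le o(\kappa)+\beta(\ell)$.

Divide the windows into consecutive groups of $\ell$. The incomplete group contributes $O(\ell/n)=o(\kappa)$. Split the groups into three classes according to their index modulo $3$. Within each class, Berbee's lemma replaces the stretches by $K\le n/\ell$ independent ones. The total cost is at most $\beta(\ell)$. By symmetrization, we must show that

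$$\mathbb E\sup_{x:\,1-F_\ell(x)\le A\kappa}\Big|\sum_{k\le K}\sigma_kg_k(x)\Big|=o(\ell^2). \tag{9}$$

Let $W$ be the supremum of $\ell^{-2}\sum_kg_k(x)$ over the same $x$. Lemma 3 and (2), applied to each of the $\ell$ positions in a stretch, give $\mathbb EW\le C_A$. As $W$ is a supremum of sums of independent variables with values in $[0,1]$, the Efron–Stein inequality gives $\operatorname{Var}W\le\mathbb EW$.

The event $\{W>A'\}$ therefore contributes at most $C_A\ell^2/A'$ to (9). Its complement contributes $o(\ell^2)$, by Lemma 11. Let $\ell\to\infty$ and then $A'\to\infty$. ■

**Proof: (of Theorem 9)** In case (i), put $g=m_n$. In case (ii), we may suppose $p_n\to\infty$ by monotonicity, and we put $g=\lceil p_n^{1/(b+1)}\rceil$. In both cases, uniformly over the class,

$$g\to\infty,\qquad g\le p,\qquad gp=O(n),\qquad\beta(g)\to0,\qquad p\beta(g)\le g.$$

Fix an integer $T\ge2$, and put $\ell=Tg$ and $N=\lceil p/\ell\rceil+1$. For $0\le s<T$, delete from $[p]$ the set $\Gamma_s=\{j:\lceil j/g\rceil\equiv s \pmod T\}$. What remains is a family $\mathcal I_s$ of at most $N$ intervals, shorter than $\ell$ and separated by $g$ sites. Let $x_I$ be the restriction of $x$ to $I$, completed to length $\ell$ by infinite coordinates. Following the blocking method of Leadbetter (1974), we define

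$$\widetilde F(x)=\frac1T\sum_{s=0}^{T-1}\prod_{I\in\mathcal I_s}F_{n,\ell}(x_I).$$

The events "some threshold is exceeded, and all exceedances lie in $\Gamma_s$" are disjoint. So deleting $\Gamma_s$ changes $F_p(x)$ by at most $1/T$ on average over $s$. Factorizing over the intervals costs at most $N\beta(g)$.

It remains to replace $F_\ell$ by $F_{n,\ell}$ in each product. Put $\lambda=\sum_{I\in\mathcal I_s}(1-F_\ell(x_I))$. If $\Delta\le1/2$, replacing the factors one at a time changes the product by at most

$$\Delta(\lambda+1)e^{1-\lambda/2}\le C\Delta.$$

The bound $C\Delta$ is trivial when $\Delta>1/2$. Now $\ell^2N=O(n)$ and $N\beta(g)\le1/T+2\beta(g)$. By Lemma 12, the upper limit of the maximal risk of $\widetilde F$ is at most $C/T$. Since $T$ is arbitrary, the theorem follows. ■

## 5. The Empirical and Kernel Estimators

We finally return to the usual estimators. The overlap of the windows carries the empirical distribution function past the range $p=o(\sqrt n)$, with no condition on the rate of mixing.

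**Corollary 13** *Suppose $(A_1)$ holds, $\beta(k)\to0$ and $p_n=O(\sqrt n)$. Then $\mathbb E\|F_{n,p_n}-F_{p_n}\|_\infty\to0$.*

**Proof:** Apply Lemma 12 with $N=1$ and $\ell=p_n\vee\lceil\sqrt n\rceil$. The marginal of $F_{n,\ell}$ on the first $p_n$ coordinates differs from $F_{n,p_n}$ by $O(\ell/n)$. ■

For fixed $m$, Theorems 5 and 6 show that uniformly consistent estimation over $\mathcal M_m$ is possible exactly when $p=o(n)$. The empirical distribution function does not cover this range.

**Theorem 14** *Let the $X_t$ be independent and uniform on $[0,1]$. If $n$ is large and $24n/\log n\le p\le n/2$, then $P(\|F_{n,p}-F_p\|_\infty\ge1/200)\ge1/2$.*

**Proof:** The set $E=\{t\in[n]:X_t>1-1/p\}$ has at most $2n/p$ elements with probability at least $1/2$. Fix such a sample.

For $J\subset[p]$, consider the event that a window exceeds $1-1/p$ both at a lag in $J$ and at a lag outside $J$. Its true and empirical probabilities differ by at most $3\|F_{n,p}-F_p\|_\infty$, by inclusion and exclusion. If $p/4\le|J|\le3p/4$, its true probability is at least $(1-e^{-1/4})^2>0.048$.

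Take $(\xi,\zeta)$ uniform on $(\mathbb R/\mathbb Z)^2$, and put $J=\{j\in[p]:\zeta+j\xi\in[0,1/2)\}$. The points $\zeta+j\xi$, $j\in\mathbb Z$, are pairwise independent. By Chebyshev's inequality, the following two properties hold except with probability $C/p$:

- $p/4\le|J|\le3p/4$;
- at most a fraction $0.02$ of the points $\zeta-i\xi$, $0\le i\le n-p$, are within $1/400$ of $\{0,1/2\}$.

By the pigeonhole principle, with probability at least $400^{-|E|}\ge n^{-1/2}$, every $t\xi$ with $t\in E$ is within $1/400$ of $0$. For large $n$, some $(\xi,\zeta)$ therefore has all three properties.

The exceedances of the $i$-th window occur at lags $t-i$, with $t\in E$. These lags lie all in $J$ or all outside $J$, unless $i$ is one of the exceptional indices above. So the empirical probability of our event is at most $0.02$, and the result follows. ■

**Remark 15** *Apart from one summand, the kernel estimator of Azevedo and Oliveira (n.d.) is the convolution of $F_{n,p}$ with the law of $h_nV$, where $V$ has the kernel as its distribution function. Suppose that the marginal density is bounded by $f_0$ and that $\mathbb E|V_j|\le1$ for all $j$. Convolving any estimator in this way increases its supremum error by at most $f_0ph_n$. All our upper bounds thus extend to the smoothed estimators with this additional term, while Theorem 6 applies to every kernel and bandwidth.*

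We have not determined the exact subpolynomial factor in (1), nor whether $F_{n,p}$ is consistent for independent variables throughout the range between Corollary 13 and Theorem 14.

## Bibliography

Assadi, S., Bernstein, A., Langley, Z., Lau, L. C. and Wang, R. (2025). Streaming and communication complexity of load-balancing via matching contractors. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*.

Azevedo, C. and Oliveira, P. E. (2000). Kernel-type estimation of bivariate distribution function for associated random variables. In *New Trends in Probability and Statistics*, 17–25.

Azevedo, C. and Oliveira, P. E. (n.d.). Simulation results of finite dimensional distributions of the empirical process. Manuscript.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA*, **32**, 331–332.

Beker, A. (2024). Improved bounds for skew corner-free sets. Preprint.

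Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts **112**, Amsterdam.

Bücher, A. and Segers, J. (2018). Inference for heavy tailed stationary time series based on sliding blocks. *Electron. J. Statist.*, **12**, 1098–1125.

Cai, Z. and Roussas, G. (1998). Efficient estimation of a distribution function under quadrant dependence. *Scand. J. Statist.*, **25**, 211–224.

Drees, H. and Neblung, S. (2021). Asymptotics for sliding blocks estimators of rare events. *Bernoulli*, **27**, 1239–1269.

Drees, H. and Rootzén, H. (2010). Limit theorems for empirical processes of cluster functionals. *Ann. Statist.*, **38**, 2145–2186.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.*, **38**, 1466–1474.

Haiman, G. (1999). First passage time for some stationary processes. *Stochastic Process. Appl.*, **80**, 231–248.

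Heinrich, L. (1982). A method for the derivation of limit theorems for sums of m-dependent random variables. *Z. Wahrsch. Verw. Gebiete*, **60**, 501–515.

Henriques, C. and Oliveira, P. E. (2003). Estimation of a two-dimensional distribution function under association. *J. Statist. Plann. Inference*, **113**, 137–150.

Katz, J. and Trevisan, L. (2000). On the efficiency of local decoding procedures for error-correcting codes. In *Proc. 32nd ACM Symposium on Theory of Computing*, 80–86.

Leadbetter, M. R. (1974). On extreme values in stationary sequences. *Z. Wahrsch. Verw. Gebiete*, **28**, 289–303.

Marton, K. and Shields, P. C. (1994). Entropy and the consistent estimation of joint distributions. *Ann. Probab.*, **22**, 960–977.

Ornstein, D. S. and Weiss, B. (1990). How sampling reveals a process. *Ann. Probab.*, **18**, 905–930.

Pratt, K. (2024). On generalized corners and matrix multiplication. In *Proc. 15th Innovations in Theoretical Computer Science Conference*.

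Roth, K. F. (1953). On certain sets of integers. *J. London Math. Soc.*, **28**, 104–109.

Roussas, G. (1991). Kernel estimates under association: strong uniform consistency. *Statist. Probab. Lett.*, **12**, 393–403.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, **22**, 94–116.
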